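# LEGENDRE TRANSFORM COORDINATES OF A LINEAR PROGRAM: REDUCIBLE CENTRAL CURVES AND GALOIS GROUPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bayer and Lagarias straightened the affine scaling trajectories of a linear program with $m$ constraints in $\mathbf R^n$ by a rational change of variables, the *Legendre transform coordinate mapping*. The trajectories and the inverse mapping are therefore algebraic. This paper studies how far these conclusions can be improved.

Bayer and Lagarias expected the inverse image of a line to be irreducible when the program is nondegenerate. This is false. For all $m>n\ge2$ there is a nondegenerate program whose central curve splits into at least $\frac1m\binom mn$ rational curves, which is the greatest possible number of components when $m$ and $n$ are coprime. The least possible degree of a central trajectory of a nondegenerate program is $n/\gcd(m,n)$. In contrast, under the corresponding nondegeneracy hypothesis, the inverse image of a real affine subspace of dimension at least two is always irreducible.

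For every bounded polytope of dimension at least two that is not a product, the Galois group of the inverse mapping is the alternating or symmetric group on its branches. No genericity is assumed. Consequently the conjugate of the logarithmic barrier function of a polytope, with one constraint for each facet, is expressible by quadratures exactly when the polytope is a product of segments, triangles and tetrahedra.

## 1. INTRODUCTION

Let $H$ be a set of constraints
$$\ell_j(x)=\langle a_j,x\rangle-b_j\ge0,\qquad 1\le j\le m,$$
in $\mathbf R^n$, with feasible set $P_H$ and logarithmic barrier function $f_H=-\sum\log\ell_j$. Bayer and Lagarias [BL] used the gradient $\phi_H=\nabla f_H$ as a coordinate system on the interior of $P_H$. In these coordinates the affine scaling trajectories for an objective function $\langle c,x\rangle$ are parallel straight lines. The one through the origin is the *central trajectory*. As $\phi_H$ is rational, its inverse is algebraic, and so is each trajectory.

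Their paper points to two ways of sharpening this conclusion. In [BL, §11] they write down equations for the inverse image of a line and suggest that these define an irreducible curve whenever the linear program is nondegenerate. In [BL, §3] they raise the problem of finding explicitly the conjugate function $f_H^c$, whose gradient is $\phi_H^{-1}$. We disprove the first suggestion, give sharp bounds for its failure, and show that it becomes true when the line is replaced by an affine subspace of higher dimension. We settle the second problem, for formulas involving radicals, exponentials, logarithms and integrals, by a lower bound for the Galois group of $\phi_H^{-1}$.

The closest earlier work is that of De Loera, Sturmfels and Vinzant [DSV] and Sanyal, Sturmfels and Vinzant [SSV]. The first paper removes the extraneous components that the equations of [BL] have inside the constraint hyperplanes. It finds the prime ideal and degree of the remaining curve when both the right-hand side and the objective function are generic. The components that we exhibit do not lie in those hyperplanes. The second paper studies the branch locus of $\phi_H$ when all $b_j=0$. In that case $\phi_H$ is the polar map of a product of linear forms, whose degree is given by [DP]. The birational polar maps of this kind are classified in [Br]. We know of no earlier determination of the Galois group for an arbitrary fixed set of constraints.

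Several ideas used below are borrowed. The labelling of critical points by chambers goes back to Varchenko [V]. The limits in §4 reflect the stratification of a reciprocal plane by flats [PS]. The plan of combining a transitivity property with a permutation of small support is standard [Ha]. The difficulty here is that the constraints cannot be perturbed, so that simple branching cannot be assumed. The hyperplanes in §5 come from equally spaced points on a trigonometric moment curve, a configuration surveyed in [K]. For $n=2$ their central curve splits by Darboux's classical theory of Poncelet polygons [Da].

## 2. SUMMARY OF RESULTS

Throughout, the *normals* $a_j$ are nonzero and span $\mathbf R^n$. Constraints may be repeated or redundant unless we say otherwise. It is convenient to work with
$$\psi(x)=\psi_H(x)=-\phi_H(x)=\sum_{j=1}^m\frac{a_j}{\ell_j(x)},$$
defined on the complement in $\mathbf C^n$ of the hyperplanes $Z_j=\{\ell_j=0\}$. Reversing an inequality does not change $\psi$.

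§3 labels the $N=N(H)$ branches of $\psi^{-1}$ by chambers of the arrangement $\{Z_j\}$, and §4 describes them for large and small arguments. The number $N$ is at least the number of vertices of the arrangement.

We say that $H$ is in *general position* if any $n$ normals are independent and no $n+1$ hyperplanes meet. A $k$-dimensional subspace $D\subseteq\mathbf R^n$ is *nondegenerate* if $D$ together with any $n-k$ normals spans $\mathbf R^n$. A linear program is *nondegenerate* if $H$ is in general position and $\mathbf Rc$ is a nondegenerate line. Thus every basis is both primal and dual nondegenerate. The *central curve* is the closure of $\psi^{-1}(\mathbf Cc)$.

§5 shows that each component of the central curve of a nondegenerate program has degree divisible by $n/g$, where $g=\gcd(m,n)$, and that there are at most $\frac gm\binom mn$ components. It then constructs programs that attain the first bound for all $m>n\ge2$, and the second when $g=1$. Their central curves are reducible whenever $m\ge n+2$.

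§6 shows that this happens only in dimension one. If $H$ is in general position and $D$ is nondegenerate with $\dim D\ge2$, then the inverse image of every real translate of $D_{\mathbf C}$ is irreducible.

The rest of the paper does not assume general position. Call $H$ *conical* if its hyperplanes have a common point, which we then take as origin. Call $H$ *decomposable* if its normals lie in the union of two complementary nonzero subspaces. In that case a linear change of variables splits $H$ into systems in disjoint sets of variables, and $P_H$ and $\psi$ are products. §§7–9 prove that the Galois group of $\psi^{-1}$ contains the alternating group $\mathfrak A_N$ under the hypothesis

(A) *$H$ is indecomposable, and either $n\ge3$, or $n=2$ and $H$ is not conical.*

The conclusion can fail in each case excluded by (A).

§10 classifies the polytopes for which $f_H^c$ is expressible by quadratures. It also treats the power-series expansion of the objective function along the central trajectory, which [BL, §7] computes by a quadratic recursion. For a bounded polytope with $H$ indecomposable, $n\ge2$ and $N\ge5$, and for almost every objective function, any linear recursion with polynomial coefficients for this series has a coefficient of degree at least $N-1$.

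## 3. THE BRANCHES OF THE INVERSE MAPPING

A *flat* is a nonempty intersection of hyperplanes $Z_j$, the whole space included. The *vertices* and *lines* of $H$ are its flats of dimension $0$ and $1$. A *wall* is a hyperplane spanned by normals, or equivalently the orthogonal complement of the direction of a line of $H$. A real vector is *generic* if it lies on no wall.

A *chamber* is the closure of a component of $\mathbf R^n\setminus\bigcup Z_j$. A chamber $Q$ is *$c$-bounded* if $\langle c,u\rangle>0$ for every nonzero $u$ in its recession cone $\operatorname{rec}Q$. Let $\Omega_H(c)$ be the set of $c$-bounded chambers. A point $x$ is *regular* if $d\psi$ is invertible at $x$. Let $N(H)$ be the number of points in a general fiber of $\psi$.

**Lemma 3.1.** *All fibers of $\psi$ are finite. For real $c$ the fiber $\psi^{-1}(c)$ consists of one regular point $x_Q(c)$ in each chamber $Q\in\Omega_H(c)$. If $c$ is generic then $|\Omega_H(c)|=N(H)$.*

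*Proof.* Along a curve contained in a fiber we would have
$$0=\langle d\psi,dx\rangle=-\sum_j(d\ell_j/\ell_j)^2 .$$
Some $\ell_j$ is nonconstant on the curve, and so has a zero on its smooth projective model. At that point the sum has a double pole with coefficient $\sum_j(\operatorname{ord}\ell_j)^2>0$, a contradiction.

If $\psi(x)$ is real then
$$0=\langle\operatorname{Im}\psi(x),\operatorname{Im}x\rangle=-\sum_j\frac{\langle a_j,\operatorname{Im}x\rangle^2}{|\ell_j(x)|^2},$$
so $x$ is real. At real points $d\psi$ is negative definite. By [BL, Theorem 3.1], $\psi$ maps the interior of a chamber $Q$ bijectively onto the interior of the cone spanned by its inward normals. This is the set of $c$ for which $Q$ is $c$-bounded. Finally, $\Omega_H(c)$ is constant on each component of the complement of the walls, and each component is Zariski dense. $\square$

Let $\mathcal U(H)\subseteq\mathbf C^n$ be the Zariski open set of vectors having $N$ regular inverse images. Over it $\psi$ is an $N$-sheeted covering. Its monodromy group $G=G(H)$ is the Galois group of the normal closure of $\mathbf C(x)$ over $\mathbf C(\psi)$ [Ha]. This group is transitive, since $\psi^{-1}(\mathcal U(H))$ is connected. It is unchanged if a proper algebraic subset is removed from the base.

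## 4. THE BRANCHES NEAR INFINITY AND NEAR ZERO

For a flat $X$, let $H^X$ be the system on $X$ formed by the $\ell_j$ that are not constant there. Let $H_X$ be the conical system formed on the orthogonal complement of $X$ by the $\ell_j$ that vanish on $X$. A system on a point has $N=1$. Chambers $F$ of $H^X$ and $\sigma$ of $H_X$ determine a chamber $[F,\sigma]$ of $H$, which has $F$ as a face and $\sigma$ as its local cone along $F$.

Let $H^0$ be the conical system obtained by setting all $b_j=0$. A chamber of $H$ is *wide* if its recession cone has dimension $n$. The wide chambers correspond bijectively to the chambers of $H^0$.

We restrict vectors to flats by regarding them as linear functionals. Call $c\in\mathbf C^n$ *admissible* if it restricts to a point of $\mathcal U(H^X)$ for every flat $X$ of $H$, and likewise for $H^0$. The admissible vectors form a Zariski open set containing all generic real vectors.

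**Lemma 4.1.** *Fix $c_1\in\mathbf R^n$, and let $c_2$ range over a compact set of admissible vectors. For large $T>0$ we have $Tc_1+c_2\in\mathcal U(H)$, and the fiber over this point is identified, continuously in $c_2$, with*
$$\bigsqcup_{(X,\sigma)}\psi_{H^X}^{-1}(c_2).\tag{4.1}$$
*Here $X$ runs over the flats on which $\langle c_1,x\rangle$ is constant, and $\sigma$ over the $c_1$-bounded chambers of $H_X$. For generic real $c_2$, the point $x_F(c_2)$ of the term $(X,\sigma)$ corresponds to the chamber $[F,\sigma]$, and $F$ is the face of this chamber on which $\langle c_1,x\rangle$ is least.*

*Proof.* Take orthogonal coordinates $(x',x'')$ with $X=\{x''=0\}$, and put $x''=\delta/T$. The equation $\psi(x)=Tc_1+c_2$ becomes
$$\psi_{H^X}(x')+O(1/T)=c_2|_X,\qquad \psi_{H_X}(\delta)+O(1/T)=c_1,\tag{4.2}$$
with error terms analytic in $1/T$. By the implicit function theorem, each regular solution $(x',\delta)$ of the limiting equations gives a regular solution for large $T$. The construction is uniform on compact families of limiting solutions, even if $c_1$ is complex and varies. Taking $\delta=x_\sigma(c_1)$, we obtain distinct solutions indexed by (4.1).

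To count them take $c_2$ real and generic. A chamber $Q$ is $(Tc_1+c_2)$-bounded for large $T$ exactly when $\langle c_1,x\rangle$ attains a minimum on $Q$ and the minimizing face is $c_2$-bounded. The minimizing face of $[F,\sigma]$ equals $F$ exactly when $\langle c_1,x\rangle$ is constant on $F$ and $\sigma$ is $c_1$-bounded. Hence (4.1) has $N$ elements. $\square$

Loops in $c_2$ therefore produce a subgroup $G(c_1)$ of $G$. Its orbits are the terms of (4.1), and it acts on the term $(X,\sigma)$ as $G(H^X)$. In particular it fixes each chamber on which $\langle c_1,x\rangle$ has a unique minimizer.

Every flat occurs in (4.1) for some $c_1$, so $N(H^X)\le N(H)$. Taking $c_1$ generic gives
$$N(H)=\sum_{v\text{ a vertex}}N(H_v).\tag{4.3}$$
Thus $N$ is at least the number of vertices, and $N=\binom mn$ in general position.

**Lemma 4.2.** *Let $c$ range over a compact set of admissible vectors. For small $\varepsilon>0$ we have $\varepsilon c\in\mathcal U(H)$. The fiber over $\varepsilon c$ is identified, continuously in $c$, with a disjoint union of copies of the fibers over $c$ of the systems $(H^0)^W$, where $W$ is a flat of $H^0$. The system $H^0$ itself occurs once, and for generic real $c$ its fiber corresponds to the wide chambers in $\Omega_H(c)$.*

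*Proof.* Write $x=x'/\varepsilon+x''$ with $x'\in W$ and $x''\in W^\perp$. Let $H'$ be the system formed on $W^\perp$ by the constraints with $a_j\perp W$. The equation $\psi(x)=\varepsilon c$ becomes
$$\psi_{(H^0)^W}(x')+O(\varepsilon)=c|_W,\qquad\psi_{H'}(x'')+O(\varepsilon)=0 .$$
As before we get a copy of the fiber of $(H^0)^W$ for each bounded chamber of $H'$.

A chamber $Q$ whose recession cone spans $W$ determines a chamber $\operatorname{rec}Q$ of $(H^0)^W$ and a bounded chamber of $H'$. Each such pair comes from exactly one $Q$. Counting the $c$-bounded chambers for generic real $c$ shows that all $N$ solutions have been found. $\square$

## 5. CENTRAL TRAJECTORIES ON REDUCIBLE CURVES

Suppose $m>n\ge2$. Each component of $\psi^{-1}(\mathbf Cc)$ has dimension at least one. By Lemma 3.1 it is a curve, on which the function $t$ defined by $\psi(x)=tc$ is nonconstant. For a nondegenerate program the degrees of $t$ on the components add up to $\binom mn$.

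**Theorem 5.1.** *Let $C$ be an irreducible component of the central curve of a nondegenerate linear program, and let $g=\gcd(m,n)$. Then*
$$m\deg C=n\deg(t|_C).\tag{5.1}$$
*Hence $n/g$ divides $\deg C$, and there are at most $\frac gm\binom mn$ components.*

*Proof.* Consider a point of the smooth projective model of $C$ at which some $\ell_j$ has a zero or a pole. Let $\nu=\max_j\operatorname{ord}\ell_j$, and let $S$ be the set of indices attaining this maximum. If $|S|<n$, the leading coefficient of $\sum a_j/\ell_j=tc$ is a nonzero combination of fewer than $n$ normals. It is also a multiple of $c$, contrary to nondegeneracy. So $|S|\ge n$.

If $\nu>0$, the point lies over a vertex. Then exactly $n$ of the $\ell_j$ vanish, each to order $\nu$, and $t$ has a pole of order $\nu$. If $\nu\le0$, every $\ell_i$ is an affine function of the $\ell_j$ with $j\in S$. Then all the $\ell_i$ have order $\nu$, and $t$ has no pole.

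Thus the $\ell_j$ have a common polar divisor, whose degree is $\deg C$. Counting the zeros of $\prod\ell_j$ gives (5.1). It follows that $m/g$ divides each $\deg(t|_C)$, which gives the last assertion. $\square$

The group $\mathbf Z/m$ acts by translation on its subsets of size $n$. Let $h(I)$ be the order of the stabilizer of such a subset $I$.

**Theorem 5.2.** *Let $m>n\ge2$, and let $I_0\subset\mathbf Z/m$ have $n$ elements. There is a nondegenerate linear program with $m$ constraints in $\mathbf R^n$, having a bounded full-dimensional feasible set, with the following properties. The components of its central curve are rational curves $C_I$, one for each orbit of subsets $I$ of size $n$, and $\deg C_I=n/h(I)$. Its central trajectory lies on $C_{I_0}$.*

*Proof.* Let $V$ be the real vector space, of dimension $n+1$, of functions
$$F(\theta)=\sum_{k=0}^nF_ke^{i(k-n/2)\theta},\qquad F_{n-k}=\overline{F_k}.$$
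A nonzero $F$ has at most $n$ zeros modulo $2\pi$, and at most $n-2$ if $F_n=0$. Put $\theta_j=2\pi j/m$ for $0\le j<m$, and
$$F_{I,\tau}(\theta)=\prod_{j\in I}2\sin\frac{\theta-\theta_j-\tau}2 .$$
Define $\ell_j(F)=\pm F(\theta_j)$, with signs making every $\ell_j$ positive at $F_{I_0,\pi/m}$.

A function with all $\ell_j(F)>0$ changes sign in each interval $(\theta_j,\theta_j+2\pi/m)$ with $j\in I_0$. So every member of the cone $\{\ell_j\ge0\text{ for all }j\}$ is a nonnegative multiple of a product
$$\prod_{j\in I_0}2\sin\frac{\theta-\theta_j-\tau_j}2,\qquad0\le\tau_j\le\frac{2\pi}m .$$
The top coefficient of this product is $i^{-n}\exp(-\frac i2\sum(\theta_j+\tau_j))$. It ranges over an arc of the unit circle of length $n\pi/m<\pi$. Choose $\omega$ of modulus one, not a root of unity, that rotates this arc into the open right half-plane. Define real linear forms $p,z$ on $V$ by
$$p(F)+iz(F)=\omega F_n .$$
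Our program is to minimize $z$ on the affine space $\{p=1\}$ subject to $\ell_j\ge0$. Its feasible set is bounded and full-dimensional.

Any $n+1$ of the $\ell_j$ are independent. The common zeros of the $\ell_j$ with $j\in I$ are the multiples of $F_{I,0}$. The top coefficient of $F_{I,0}$ is a root of unity, so $p(F_{I,0})\ne0$. Hence the constraints are in general position. If $p(F)=z(F)=0$ and $n-1$ of the $\ell_j(F)$ vanish, then $F=0$. So the program is nondegenerate.

Let $q=e^{i\tau}$ with $q^m\ne1$, and let $E\in V$ satisfy $E_n=E_0=0$. In the variable $u=e^{i\theta}$ the quotient $E/F_{I,\tau}$ is a rational function $R(u)$ vanishing at $0$ and $\infty$. Its poles $\xi$ are simple and satisfy $\xi^m=q^m$. Write $R(u)=\sum_\xi r_\xi/(u-\xi)$. Then
$$\sum_j\frac{\ell_j(E)}{\ell_j(F_{I,\tau})}=\sum_{u^m=1}R(u)=-\sum_\xi r_\xi\frac{m\xi^{m-1}}{\xi^m-1}=\frac{mq^m}{q^m-1}\,R(0)=0 .$$
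Thus at the point $F_{I,\tau}/p(F_{I,\tau})$ the functional $\psi$ annihilates every direction along which $z$ is constant. These points therefore lie on the central curve. Let $C_I$ be their Zariski closure as $\tau$ varies.

Write $\prod_{j\in I}(u-e^{i\theta_j})=\sum e_ku^k$. In the homogeneous coordinates $F_k$, the curve $C_I$ is parametrized by $q\mapsto(e_kq^{n-k})_k$. We have $e_0e_n\neq0$, and the greatest common divisor of the $k$ with $e_k\ne0$ is $h(I)$. So $C_I$ is rational of degree $n/h(I)$. Comparing zero sets shows that $C_I=C_{I'}$ exactly when $I'$ is a translate of $I$.

By (5.1) the degree of $t$ on $C_I$ is $m/h(I)$, the size of the orbit of $I$. These sizes add up to $\binom mn$, so there are no other components. Finally, for $0<\tau<2\pi/m$ the points $F_{I_0,\tau}/p(F_{I_0,\tau})$ are strictly feasible and run from one vertex to another. They form the central trajectory. $\square$

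**Corollary 5.2a.** *Among nondegenerate programs with $m>n\ge2$, the least degree of the Zariski closure of a central trajectory is $n/\gcd(m,n)$. If $\gcd(m,n)=1$, the greatest number of components of a central curve is $\frac1m\binom mn$. Reducible central curves occur whenever $m\ge n+2$.*

*Proof.* For the first assertion take $I_0$ to be a union of cosets of the subgroup of order $\gcd(m,n)$. For the others note that there are at least $\frac1m\binom mn$ orbits, and apply Theorem 5.1. $\square$

For $m=2n-1$, for instance, the maximum is the Catalan number $\frac1n\binom{2n-2}{n-1}$. The variety $V(I(T_A))$ of [BL, §11] contains all the curves $C_I$. For $m\ge n+2$ it therefore remains reducible after its components in the constraint hyperplanes are discarded. In these examples two vertices may have the same objective value, but never two vertices on a common line of $H$.

## 6. INVERSE IMAGES OF HIGHER-DIMENSIONAL SUBSPACES

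Planes in Legendre transform coordinates already occur in [BL, §5], where they contain the projective scaling trajectories. They behave differently from lines.

**Theorem 6.1.** *Let $H$ be in general position, let $D$ be a nondegenerate subspace of dimension $k\ge2$, and let $c_0\in\mathbf R^n$. Then $Y=\psi^{-1}(c_0+D_{\mathbf C})$ is irreducible.*

*Proof.* Each component of $Y$ has dimension at least $k$, so by Lemma 3.1 it dominates $c_0+D_{\mathbf C}$. Regular points of $\psi$ on $Y$ are smooth points of $Y$. A path of such points therefore stays in one component.

No wall contains $D$. Let $D^\circ$ be the complement in $D_{\mathbf C}$ of the complexified walls. It is connected. For a vertex $v$ and $d\in D^\circ$, the equation $\psi_{H_v}(\delta)=d$ has one solution, which is regular. By (4.2) it gives a solution of $\psi(x)=Td+c_0$ near $v$ for large $T$. As $d$ varies, these solutions stay in one component $Y_v$. For fixed $d$ they make up a full fiber of $\binom mn$ regular points, so every component is some $Y_v$. For real $d$ the solution near $v$ lies in the chamber on which $\langle d,x\rangle$ is minimized at $v$.

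Any two vertices are joined by a chain of lines of $H$. It suffices to show that $Y_v$ is the same for all vertices $v$ on a given line $L$, with direction $\rho$.

The space $D\cap\rho^\perp$ has dimension $k-1$. Since $k\ge2$, the span of any $n-2$ normals meets $D$ in dimension $k-2$. So some $c_1\in D\cap\rho^\perp$ is a combination of the $n-1$ normals of $L$ with all coefficients nonzero. Then $H_L$ has a $c_1$-bounded chamber $\sigma$. Choose generic vectors $c_2\in c_0+D$ and $c'\in D$ having positive inner product with $\rho$.

All but finitely many points of the complex line $c_2+\mathbf Cc'$ are admissible, and loops in this line act transitively on the fiber of $H^L$. By Lemma 4.1 the points $x_Q(Tc_1+c_2)$, where $Q=[F,\sigma]$ and $F\in\Omega_{H^L}(c_2)$, all lie in one component $Y'$.

Each vertex $v$ on $L$ is the initial point, in the direction $\rho$, of one such $F$. For small $\eta>0$ the vector $d=c_1+\eta c'$ is generic, and $\langle d,x\rangle$ is minimized on $Q=[F,\sigma]$ only at $v$. The set of $c\in c_0+D$ for which $Q$ is $c$-bounded is convex. It contains $Tc_1+c_2$, and it contains $T'd+c_0$ for large $T'$. Following $x_Q$ along the segment between them gives $Y_v=Y'$. $\square$

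## 7. BLOCKS OF THE GALOIS GROUP

In §§7–9 we assume (A). We shall prove that $G$ is primitive and contains a 3-cycle. This section reduces primitivity to a statement about wide chambers. We begin with a fact about connected matroids, proved here for completeness. One-dimensional systems count as indecomposable.

**Lemma 7.1.** *Let $B$ be an indecomposable conical system in $\mathbf R^n$. Let $X$ be a flat with $0<\dim X<n$ such that $B^X$ is indecomposable. Then $X$ lies in a hyperplane $Z$ of $B$ such that $B^Z$ is indecomposable. In particular such hyperplanes exist when $n\ge2$.*

*Proof.* Call subspaces $S_1,S_2$ *wings* at a normal $a$ if both have dimension at least two, $S_1+S_2=\mathbf R^n$, $S_1\cap S_2=\mathbf Ra$, and $S_1\cup S_2$ contains all normals. A wing is spanned by the normals it contains. The restriction of $B$ to $a^\perp$ is decomposable exactly when there are wings at $a$.

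Suppose there are wings at every normal in $X^\perp$. Wings at such a normal induce a direct sum decomposition of $\mathbf R^n/X^\perp$, so one of them lies in $X^\perp$. Choose wings $S_1,S_2$, at a normal $a$, with $S_1\subseteq X^\perp$ of least dimension. Take a normal $a'\in S_1\setminus\mathbf Ra$, and wings $S_1',S_2'$ at $a'$ with $a\in S_1'$. Since $a'\notin S_2$, we have $S_2=(S_2\cap S_1')\oplus(S_2\cap S_2')$. Hence
$$\mathbf R^n=\bigl(S_1+(S_2\cap S_1')\bigr)\oplus(S_2\cap S_2'),$$
and every normal lies in one of these summands. Indecomposability forces $S_2\cap S_2'=0$. Then $S_2'\subseteq S_1$ and $a\notin S_2'$, contradicting minimality. For the last assertion take $X$ to be a line. $\square$

To treat conical and nonconical systems together we define the *charts* of $H$. If $H$ is not conical, its only chart is $A=H$. If $H$ is conical, let $a=\pm a_j$, where $H^{Z_j}$ is indecomposable. The corresponding chart $A$ is the system induced on the affine hyperplane $\langle a,x\rangle=1$. Its chambers are identified with the chambers of $H$ in $\langle a,x\rangle\ge0$, and $A^0=H^{Z_j}$.

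Charts exist by Lemma 7.1. Every chart is indecomposable and has dimension at least two. No chart is conical, since a common point of its hyperplanes would, in the conical case, give a decomposition of $H$.

For $c$ generic for $A$, the set $\Omega_A(c)$ labels a fiber of $\psi_H$. This is the fiber over $\varepsilon c$ in the nonconical case and over $Ta+c$ in the conical case. Let $\Gamma_A(c)$ be the set of wide chambers in $\Omega_A(c)$. Lemma 4.2, or Lemma 4.1 with $c_1=a$, gives the following.

(7.1) *Loops in $c$ give elements of $G$ that act on $\Gamma_A(c)$ as on the fiber of $A^0$. They act on the rest of $\Omega_A(c)$ as on copies of the fibers of restrictions of $A^0$ to proper flats.*

Now fix a $G$-invariant equivalence relation $\sim$ on a fiber, and transport it to all fibers over $\mathcal U(H)$. Its classes, the *blocks*, have a common size. The pairs $(x,x')$ of regular points with $\psi(x)=\psi(x')$ form a complex manifold $\mathcal P$. The pairs not lying over $\mathcal U(H)$ form a nowhere dense analytic subset. Hence $\sim$ extends to a relation that is constant on each connected component of $\mathcal P$.

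Call chambers $Q,Q'$ *compatible* if both are $c$-bounded for some $c$. The set of such $c$ is convex, so the condition $x_Q(c)\sim x_{Q'}(c)$ does not depend on $c$. We write it $Q\sim Q'$.

**Lemma 7.2.** *Let $F,F'$ be compatible chambers of $H^X$. Then $[F,\sigma]$ and $[F',\sigma]$ are compatible, and whether they are equivalent does not depend on $\sigma$.*

*Proof.* Choose $c_2$ so that $F$ and $F'$ are $c_2$-bounded. Join interior points of two chambers of $H_X$ by a complex path $\delta(\tau)$ of regular points of $\psi_{H_X}$. Apply (4.2) with $c_1=\psi_{H_X}(\delta(\tau))$ to the limiting solutions $(x_F(c_2),\delta(\tau))$ and $(x_{F'}(c_2),\delta(\tau))$. For large $T$ this gives a path in $\mathcal P$ whose endpoints are real and lie in the two pairs of chambers. $\square$

Let $a$ be a nonzero multiple of a normal. The *top hyperplane* for $a$ is the hyperplane of the system orthogonal to $a$ on which $\langle a,x\rangle$ is greatest. A chamber *rests on* this hyperplane if it has a facet there and lies on the side where $\langle a,x\rangle$ is larger.

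**Theorem 7.3.** *Suppose that $\Gamma_A(c)$ lies in a block for every chart $A$ and every generic $c$. Then there is only one block.*

*Proof.* Fix a chart $A$. Call $Q\in\Omega_A(c)$ *good* if it lies in the block of $\Gamma_A(c)$. We must show that all chambers are good.

First we check that goodness does not depend on $c$. It suffices to compare vectors on the two sides of a wall, near a point $c^*$ that lies on no other wall and for which $Q$ is $c^*$-bounded. As $A$ is indecomposable, two nonparallel normals lie off this wall. Extend them to a basis of normals. All coordinates of $c^*$ in this basis are nonzero, so some chamber of $A^0$ is $c^*$-bounded. The corresponding wide chamber belongs to $\Gamma_A(c)$ on both sides of the wall, as required.

We shall prove:

(S) *If $F$ is a bounded edge and $F'$ an unbounded edge on a line $L$ of $A$, then $[F,\sigma]$ is good if and only if $[F',\sigma]$ is good.*

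This implies the theorem. A chamber $Q$ that is not wide has an edge $F$ whose direction lies outside the span of $\operatorname{rec}Q$. This edge is bounded. Write $Q=[F,\sigma]$, and let $\rho$ be the direction of an unbounded edge $F'$ on the same line. The recession cone of $[F',\sigma]$ contains $\rho+\varepsilon u$ for every $u\in\operatorname{rec}Q$ and all small $\varepsilon\ge0$. Its dimension is therefore larger than that of $\operatorname{rec}Q$. After finitely many such steps we reach a wide chamber, which is good.

*The conical case.* The line $L$ spans a two-dimensional flat $X$ of $H$. The system $H^X$ has at least three distinct lines, so it is indecomposable. Its chambers spanned by $F$ and $F'$ are compatible. By Lemma 7.1, $X$ lies in a hyperplane $Z$ with $H^Z$ indecomposable. Choose a chamber $\sigma'$ of $H_X$ with a facet on $Z$. Then $[F,\sigma']$ and $[F',\sigma']$ are compatible wide chambers of a chart belonging to $Z$, so they are equivalent. Lemma 7.2 gives $[F,\sigma]\sim[F',\sigma]$, which proves (S).

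In the remaining cases $A=H$. Call $c_1$ *tame* if $\langle c_1,x\rangle$ has a unique minimizer on some good chamber. The group $G(c_1)$ then fixes that chamber, and so preserves the block of good chambers. Given $L$ and $\sigma$, choose $c_1\perp L$, lying on only one wall, such that $\sigma$ is $c_1$-bounded. For suitable $c_2$ the chambers $[F,\sigma]$ and $[F',\sigma]$ lie in one orbit of $G(c_1)$. So it suffices to show that every vector lying on exactly one wall is tame.

*The nonconical case with $n=2$.* Take any three pairwise nonparallel normals, and scale them so that $a_1+a_2+a_3=0$. We show that all six vectors $\pm a_i$ are tame.

Suppose that $a_1$ is tame, and let $L$ be its top line. The two chambers resting on unbounded edges of $L$ are wide. Using $G(a_1)$ we see that all chambers resting on $L$ are good. Let $v$ be a point where $L$ meets a line with normal $a_3$. The quadrant
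$$\langle a_1,x-v\rangle\ge0,\qquad\langle a_3,x-v\rangle\ge0$$
contains a chamber that rests on $L$ and has $v$ as a vertex. On it $-a_2=a_1+a_3$ is minimized only at $v$. So $-a_2$ is tame. By symmetry, if one of the six vectors is tame then all are.

Let $l_i$ and $u_i$ be the least and greatest values of $\langle a_i,x\rangle$ on lines with normal $a_i$. The quadrant $\langle a_2,x\rangle\le l_2$, $\langle a_3,x\rangle\le l_3$ contains a wide chamber. Except at the apex of the quadrant, $\langle a_1,x\rangle>-l_2-l_3$ on it. If $u_1+l_2+l_3\le0$, this chamber has no edge orthogonal to $a_1$, so $a_1$ is tame. In the same way $-a_2$ is tame if $u_1+l_2+u_3\ge0$. One of these inequalities holds, because $l_3\le u_3$.

*The nonconical case with $n\ge3$.* We use induction on $n$. By Lemma 7.1 applied to $H^0$, there is a normal $a$ such that $H^Z$ is indecomposable for the hyperplanes $Z$ orthogonal to $a$. Let $Z$ be the top hyperplane for $a$. By Lemma 4.1 with $c_1=a$, the relation $\sim$ on the chambers resting on $Z$ defines a $G(H^Z)$-invariant relation on the fibers of $H^Z$. The chambers resting on wide chambers of $H^Z$ are wide.

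If $H^Z$ is conical, all its chambers are wide. Otherwise the induction hypothesis applies to it. In either case all chambers resting on $Z$ are good. The same holds with $-a$ in place of $a$.

Let $c_1$ lie on exactly one wall. There is a basis of normals that contains $a$ and has at least two members off that wall. This follows from the indecomposability of $H$ if $a$ is off the wall, and from that of $H^Z$ if $a$ is on it. The coordinates of $c_1$ in this basis are nonzero. After changing signs of basis vectors we may take them to be positive.

Intersect the top hyperplane $Z$ for $a$ with one hyperplane orthogonal to each of the other basis vectors, obtaining a vertex $v$. The positive orthant at $v$ contains a chamber that rests on $Z$ and has $v$ as a vertex. This chamber is good, and $\langle c_1,x\rangle$ is minimized on it only at $v$. So $c_1$ is tame. $\square$

## 8. TWO-DIMENSIONAL CHARTS

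**Lemma 8.1.** *A conical system in $\mathbf R^2$ with $K$ distinct lines has $N=K-1$. For generic $c$ its group contains the cyclic shift of the $c$-bounded chambers, taken in angular order.*

*Proof.* A generic half-plane contains $K-1$ chambers. Since $\psi$ is homogeneous of degree $-1$, it induces a rational map of $\mathbf P^1$ with the same degree and monodromy. By Lemma 3.1 and continuity, real points have only real inverse images under this map. The map is therefore unramified over $\mathbf{RP}^1$, and restricts to a covering of this circle by itself. One circuit of the circle gives the shift. $\square$

**Theorem 8.2.** *Let $A$ be a two-dimensional chart whose lines have $K$ directions, and let $c$ be generic. Then $N\ge2K-3$, and $G$ contains a cycle of length $K-1$ with support $\Gamma_A(c)$. If the blocks of $\sim$ have size $s\ge2$, then $\Gamma_A(c)$ lies in a block.*

*Proof.* The cycle is given by (7.1) and Lemma 8.1, since the proper restrictions of $A^0$ have only one branch.

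As $K\ge3$ and $A$ is not conical, three of its lines form a triangle. By (4.3), $N=N(A)=\sum_v(k_v-1)$, where $k_v$ is the number of distinct lines through the vertex $v$. This sum is $3$ for the triangle. Adding a line increases it by the number of vertices on that line, which is at least two for a line in a new direction. Hence $N\ge3+2(K-3)$.

A block that meets both $\Gamma_A(c)$ and its complement is preserved by the cycle, and so contains $\Gamma_A(c)$. Suppose that the last assertion fails. Then $s<K-1$, and for every generic $c$ the set $\Gamma_A(c)$ is a union of $r=(K-1)/s\ge2$ blocks. In particular $K\ge5$, and a chamber of $A$ equivalent to a wide chamber is wide.

Number the wide chambers $Q_i$, $i\in\mathbf Z/2K$, in angular order. Any $K-1$ consecutive ones form a set $\Gamma_A(c)$. The blocks of a cyclic shift are residue classes, so $Q_i\sim Q_{i+r}$ for all $i$.

Choose a normal $a_k$ for each direction $k$. Let $w_k$ be the difference between the greatest and least values of $\langle a_k,x\rangle$ on lines of that direction. Call $k$ *thin* if $w_k=0$, or if all the $w_i$ are positive and $k$ maximizes $|a_k|/w_k$. A thin direction exists.

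*Claim. If $k$ is thin then, for one choice of the sign of $a_k$, all chambers resting on the top line for $a_k$ are wide.*

Number the chambers so that $\operatorname{rec}Q_0,\dots,\operatorname{rec}Q_{K-1}$ fill the half-plane $\langle a_k,u\rangle\ge0$. Then $Q_0$ and $Q_K$ rest on the top lines for $a_k$ and $-a_k$ respectively. Since $1\le r\le K-2$, we have $a_k=\alpha a_i+\beta a_j$ with $\alpha,\beta>0$, where $a_i,a_j$ are the inward normals of $\operatorname{rec}Q_r$, suitably signed.

Suppose that $Q_r$ and $Q_{K+r}$ both have edges of direction $k$. Take points $x,x'$ in the relative interiors of these edges. The two chambers have opposite recession cones, so every line of $A$ separates them. Therefore
$$w_k=\langle a_k,x-x'\rangle=\alpha\langle a_i,x-x'\rangle+\beta\langle a_j,x-x'\rangle>\alpha w_i+\beta w_j .$$
This is impossible if $w_k=0$. Otherwise it gives
$$|a_k|\le\alpha|a_i|+\beta|a_j|\le(\alpha w_i+\beta w_j)\,|a_k|/w_k<|a_k|,$$
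which is also impossible. After changing the sign of $a_k$ if necessary, we may assume that $Q_r$ has no edge of direction $k$.

Let $L$ be the top line for $a_k$. If $A=H$, put $c_1=a_k$. If $H$ is conical, let $c_1$ be the normal to the plane spanned by $L$ that is nonnegative on $Q_0$. Choose a generic $c_2$ for which the faces of $H$ corresponding to the bounded edges of $L$, and to the edge of $Q_0$ on $L$, are all $c_2$-bounded.

The chambers resting on these edges lie in one orbit of $G(c_1)$. This group fixes $Q_r$. Indeed the minimizing face of $Q_r$ is a point or, in the conical case, possibly the ray through a vertex on $L$, and its term in (4.1) has one element. Since $Q_0\sim Q_r$, the whole orbit lies in the block of $Q_0$, and so consists of wide chambers. The one remaining chamber resting on $L$ is $Q_{K-1}$. This proves the claim.

The claim has two consequences for a thin direction $k$. No vertex lies strictly above $L$, since two lines through it would form a triangle with $L$, containing a bounded chamber that rests on $L$. Also $w_i=0$ for all $i\ne k$, since between two parallel lines crossing $L$ there is a chamber that rests on $L$ and is not wide.

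So the other directions are thin too. Applying the same reasoning to them, we find that no two distinct lines of $A$ are parallel, and that no line has vertices strictly on both sides. All vertices therefore lie in a triangle formed by three of the lines. A fourth line must meet all three sides of this triangle. It then passes through one corner and separates the other two, a contradiction. $\square$

## 9. THE GALOIS GROUP OF THE INVERSE MAPPING

We use two theorems of Jordan. A primitive permutation group of degree $N$ containing a 3-cycle contains $\mathfrak A_N$ [DM, Theorem 3.3A]. A primitive group containing a cycle of length $k$, where $1<k<N$, is $(N-k+1)$-transitive; see [J, §§2–3].

**Theorem 9.1.** *Let $H$ be indecomposable. Suppose that $n\ge3$, or that $n=2$ and $H$ is not conical. Then the Galois group of $\phi_H^{-1}$ is the alternating or symmetric group on its $N(H)$ branches.*

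*Proof.* We use induction on the dimension $d$ of the charts of $H$.

Let $d=2$. By Theorems 7.3 and 8.2 the group $G$ is primitive. It contains a cycle of length $k=K-1\ge2$, and $N\ge2k-1$. Hence $G$ is $k$-transitive, and some conjugate of the cycle has support meeting the original support in exactly one point. The commutator of these two cycles is a 3-cycle. So $G\supseteq\mathfrak A_N$.

Let $d\ge3$, let $A$ be any chart, and put $B=A^0$ and $\mu=N(B)$. The system $B$ is conical and indecomposable, with charts of dimension $d-1$. By induction $G(B)\supseteq\mathfrak A_\mu$.

Let $J$ be the group by which loops act simultaneously on the fiber of $B$ and on the fibers of all its restrictions to proper flats. Let $J_0$ be the subgroup acting trivially on the latter fibers. We may regard $J_0$ as a normal subgroup of $G(B)$, and $G(B)/J_0$ is a quotient of $J/J_0$. We claim that
$$\mu\ge3\quad\text{and}\quad J_0\supseteq\mathfrak A_\mu.\tag{9.1}$$

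Granting this, (7.1) shows that $G$ contains the alternating group of $\Gamma_A(c)$, acting trivially elsewhere. Consider a block of size at least two that meets $\Gamma_A(c)$. It contains either a second point of $\Gamma_A(c)$ or a point outside it, and in both cases it contains all of $\Gamma_A(c)$. By Theorem 7.3 the group $G$ is primitive. It contains a 3-cycle, so the theorem follows.

To prove (9.1) we use the deletion–restriction formula. Let $Z$ be a hyperplane of a conical system $B$, and let $B\setminus Z$ be obtained by deleting all copies of $Z$. If the remaining normals still span, then
$$N(B)=N(B\setminus Z)+N(B^Z).\tag{9.2}$$
Indeed, take $c$ generic and close to a normal of $Z$. The $c$-bounded chambers with a facet on $Z$ number $N(B^Z)$, and the others are the $c$-bounded chambers of $B\setminus Z$. In particular a conical system in $\mathbf R^d$ with more than $d$ distinct hyperplanes has $N\ge2$.

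Suppose that $B$ has at least $d+2$ distinct hyperplanes. By indecomposability (9.2) applies to every $Z$, and $N(B\setminus Z)\ge2$. So $\mu\ge3$, and every proper restriction has at most $\mu-2$ branches. Thus $J/J_0$ embeds in a product of symmetric groups of degree $\mu-2$. For $\mu\le4$ it is a 2-group. For $\mu\ge5$ it does not have the simple group $\mathfrak A_\mu$ as a composition factor. In either case (9.1) follows.

Otherwise $B$ has exactly $d+1$ distinct hyperplanes. Their equations may be scaled so that $\ell_0+\dots+\ell_d=0$. Let $m_j$ be their multiplicities, and write $c=\sum\gamma_ja_j$. The solutions of $\psi_B(x)=c$ are given by $\ell_j=m_j/(\gamma_j-\lambda)$, where $\lambda$ is a root of
$$P(\lambda)=\sum_jm_j\prod_{i\ne j}(\gamma_i-\lambda).$$
This polynomial has degree $d$ and constant leading coefficient. So $\mu=d\ge3$.

Off a set of codimension two in $\gamma$-space, no $\gamma_j$ is a multiple root of $P$. The discriminant hypersurface $\Delta$ of $P$ is therefore the closure of the set of points
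$$\gamma_j=\lambda+1/y_j,\qquad\sum m_jy_j=\sum m_jy_j^2=0 .$$
The equations in $y$ define a nondegenerate quadric cone in a space of dimension $d\ge3$, so $\Delta$ is irreducible. Hence $G(B)$ is generated by the conjugates of the monodromy of a small loop around a general point of $\Delta$.

The tangent hyperplane of $\Delta$ at such a point is $\sum m_jy_j^2\,d\gamma_j=0$, and all its coefficients are nonzero. The restriction of $c$ to a flat inside $Z_j$ does not depend on $\gamma_j$. It follows that a general point of $\Delta$ restricts to a point of $\mathcal U(B^X)$ for every proper flat $X$. The small loop thus gives an element of $J_0$. Since $J_0$ is normal, $J_0=G(B)$, which proves (9.1). $\square$

None of the hypotheses can be dropped. The group of a decomposable system is the product of the groups of its factors. For $K$ equally spaced lines through the origin of $\mathbf R^2$, the map induced on $\mathbf P^1$ is $u\mapsto u^{K-1}$ in suitable complex coordinates, and its group is cyclic. For $n=1$ and a positive integer $b$ we have
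$$\frac{b^2}{x-b}+\frac1{x+1/b}=\frac{1+b^2}{(x-1/x)-(b-1/b)} .$$
Summing over $b=1,2,3$ gives a system, with repeated constraints, for which $\psi$ is a function of $x-1/x$. Its group is imprimitive.

## 10. CLOSED FORMS AND POWER-SERIES EXPANSIONS

Suppose now that $P_H$ is bounded and full-dimensional. The conjugate of the barrier function is
$$f_H^c(y)=\langle y,\phi_H^{-1}(y)\rangle-f_H(\phi_H^{-1}(y)),\tag{10.1}$$
where $\phi_H^{-1}$ is the branch with values in $P_H$. Its gradient is $\phi_H^{-1}$.

A germ of a function is *expressible by quadratures* if it lies in a finite tower of differential fields of meromorphic germs over $\mathbf C(y_1,\dots,y_n)$ of the following kind. Each step adjoins a function $\theta$ for which either all $\partial_i\theta$ or all $\partial_i\theta/\theta$ lie in the preceding field. This allows radicals, exponentials, logarithms and indefinite integrals.

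An algebraic function expressible by quadratures has a solvable Galois group. This is classical (see [Kh]), and we recall the reason. If an adjoined $\theta$ is algebraic over the preceding field, then taking its trace or norm shows that $\theta$, or a power of $\theta$, lies in that field. So each step is purely transcendental or cyclic. The algebraic closures of $\mathbf C(y)$ in the successive fields therefore form a tower of cyclic extensions.

**Theorem 10.1.** *Let $P_H$ be a bounded full-dimensional polytope, and let $H$ consist of one constraint for each facet. The following are equivalent:*

(i) *$f_H^c$ is expressible by quadratures;*

(ii) *$\phi_H^{-1}$ is expressible by radicals;*

(iii) *$P_H$ is affinely equivalent to a product of simplices of dimension at most three.*

*Proof.* By (10.1) and the preceding remarks, (i) and (ii) are each equivalent to the solvability of $G(H)$. Splitting $H$ into factors, we may assume it indecomposable.

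A simplex has $N=n+1$, so (iii) implies solvability. Conversely, suppose that $G(H)$ is solvable. If $n=1$ then $P_H$ is a segment. If $n\ge2$, then $H$ is not conical, and Theorem 9.1 gives $N\le4$. By (4.3) the arrangement has at most four vertices. So $P_H$ is a triangle, a tetrahedron, or a quadrilateral whose opposite sides are parallel. The last of these is decomposable. $\square$

The same obstruction appears on individual trajectories. Let $x(t)=\phi_H^{-1}(-tc)$ be the central trajectory, and write
$$z(t)=\langle c,x(t)\rangle=\sum_{k\ge0}\beta_kt^k .$$

**Theorem 10.2.** *Let $P_H$ be bounded and full-dimensional, with $H$ indecomposable, $n\ge2$ and $N\ge5$. For all real $c$ outside a proper algebraic subset, the central curve is irreducible and the Galois group of $x(t)$ over $\mathbf C(t)$ contains $\mathfrak A_N$. Moreover, if polynomials $p_0,\dots,p_r$, not all zero, satisfy*
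$$\sum_{i=0}^rp_i(k)\beta_{k+i}=0$$
*for all large $k$, then some $p_i$ has degree at least $N-1$.*

*Proof.* Regard $c$ and $t$ as indeterminates. The field $\mathbf C(c,t)$ is purely transcendental over $\mathbf C(tc)$, so the equation $\psi(x)=tc$ has Galois group $G$ over it. Its group $G'$ over $\overline{\mathbf C(c)}(t)$ is normal in $G$. By the Bertini–Noether theorem, $G'$ is also the Galois group over $\mathbf C(t)$ after specializing $c$ outside a proper algebraic subset.

Fix such a real $c\ne0$. The function $z(t)$ is bounded and strictly decreasing on $\mathbf R$. It has different finite limits at $\pm\infty$, so it is not rational. Hence $G'$ is nontrivial. By Theorem 9.1 and $N\ge5$ it contains $\mathfrak A_N$. In particular it is transitive, so the central curve is irreducible.

The differences of the branches of $z$ span a nonzero quotient of the $(N-1)$-dimensional standard representation of $\mathfrak A_N$. This representation is irreducible, so the span has dimension $N-1$.

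The recursion says that the nonzero operator
$$\mathcal L=\sum_{i=0}^rt^{\,r-i}\,p_i\!\left(t\frac d{dt}-i\right)$$
sends $z$ to a polynomial. By analytic continuation it sends every branch of $z$ to the same polynomial, and so annihilates their differences. Its order, which is $\max_i\deg p_i$, is therefore at least $N-1$. $\square$

Since $N$ is at least the number of vertices of $P_H$, this bound can be exponential in the size of the program.

Two questions are left open. The first is whether the alternating group itself ever occurs in Theorem 9.1. The second is whether the programs of Theorem 5.2 also have the greatest possible number of components when $m$ and $n$ have a common factor.

## REFERENCES

[BL] D. A. Bayer and J. C. Lagarias, *The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories*, Trans. Amer. Math. Soc. **314** (1989), 527–581.

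[Br] A. Bruno, *On homaloidal polynomials*, Michigan Math. J. **55** (2007), 347–354.

[Da] G. Darboux, *Principes de géométrie analytique*, Gauthier-Villars, Paris, 1917.

[DSV] J. A. De Loera, B. Sturmfels and C. Vinzant, *The central curve in linear programming*, Found. Comput. Math. **12** (2012), 509–540.

[DP] A. Dimca and S. Papadima, *Hypersurface complements, Milnor fibers and higher homotopy groups of arrangements*, Ann. of Math. **158** (2003), 473–507.

[DM] J. D. Dixon and B. Mortimer, *Permutation groups*, Springer-Verlag, New York, 1996.

[Ha] J. Harris, *Galois groups of enumerative problems*, Duke Math. J. **46** (1979), 685–724.

[J] G. A. Jones, *Primitive permutation groups containing a cycle*, Bull. Aust. Math. Soc. **89** (2014), 159–165.

[K] S. N. Karp, *Moment curves and cyclic symmetry for positive Grassmannians*, Bull. London Math. Soc. **51** (2019), 900–916.

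[Kh] A. Khovanskii, *Topological Galois theory*, Springer-Verlag, Heidelberg, 2014.

[PS] N. Proudfoot and D. Speyer, *A broken circuit ring*, Beiträge Algebra Geom. **47** (2006), 161–166.

[SSV] R. Sanyal, B. Sturmfels and C. Vinzant, *The entropic discriminant*, Adv. Math. **244** (2013), 678–707.

[V] A. Varchenko, *Critical points of the product of powers of linear functions and families of bases of singular vectors*, Compositio Math. **97** (1995), 385–401.
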